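# Minimax Importance Sampling for the Tail Distribution of Sums Using Few Exponential Twists

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimating $P(S_n\ge na)$ for all $a$ in a compact interval from one importance sampling distribution. Here $S_n$ is a sum of $n$ independent, identically distributed, light-tailed, nonlattice random variables. The interval lies above the mean and inside the range of means reachable by exponential twisting. We show that the smallest worst-case relative variance over all changes of measure is asymptotic to $n\Delta/2$, where $\Delta$ is the increase of the rate function over the interval. We then ask how many twisted distributions are needed to attain this value. If one of $k$ twists is selected for the whole path, it is attained if and only if $k/\sqrt n\to\infty$. If a twist may be selected afresh at every step, by any randomized rule that depends on the past, it is attained if and only if $k/n^{1/4}\to\infty$. We find the exact limit in both critical regimes. The first involves a theta function, and the second involves the gap in Pearson's inequality between kurtosis and skewness. With selection at every step, the exponential penalty for using $k$ twists decays like $k^{-4}$ rather than $k^{-2}$, and we identify the constant.

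*Key words:* rare-event simulation; importance sampling; minimax variance; mixtures; random walks

*MSC2000 subject classification:* Primary: 65C05, 60F10, 60G50

## 1. Introduction.

Importance sampling distributions are usually designed for one rare event. In risk measurement and performance analysis, however, a single simulation must often supply tail probabilities over a range of thresholds. The basic instance is the estimation of $P(S_n\ge na)$ for all $a$ in an interval $\mathcal A$, where $S_n$ is a random walk with light-tailed increments.

For a single threshold, exponential twisting is asymptotically efficient (Sadowsky and Bucklew [16]). Glasserman and Juneja [11] showed that no single twist is efficient throughout $\mathcal A$, and they studied mixtures that select one of $k$ twists at the start of each path. The relative variance of the best such mixture grows exponentially in $n$, at a rate of order $k^{-2}$. They also obtained upper bounds of order $n$ for continuous mixtures and for mixtures with order $\sqrt n$ components.

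These results leave open how far mixtures of twists are from the best change of measure. They also suggest a question that does not seem to have been asked: given $k$ twisted distributions, is selecting one per path the best use of them? We answer both questions for nonlattice increments and a compact interval of thresholds, under the conditions in §2.1.

We first show that the minimax relative variance over all changes of measure is asymptotic to $n\Delta/2$, and that a continuous mixture of twists attains it (Theorem 2.1). Thus twisting, which loses a factor of order $\sqrt n$ against the zero-variance measure for one threshold, loses nothing to first order for an interval. We then find the exact limit for the best mixture of $k\sim\kappa\sqrt n$ twists (Theorem 3.1). It exceeds the minimax value for every finite $\kappa$.

Our main result, Theorem 4.1, shows that the same twists can be used much more effectively. Draw a target mean, and at every step choose between the two neighboring twists with probabilities that match this mean. The exponential penalty falls from order $k^{-2}$ to order $k^{-4}$, and the critical number of twists falls from $\sqrt n$ to $n^{1/4}$. No rule for selecting among $k$ twists, however it uses the past, improves on this scheme, even in the leading constant.

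Several earlier ideas are related to ours. Chan and Lai [7] use continuous mixtures of twists for exceedance probabilities. Dupuis and Wang [9] mix twists at every step with state-dependent weights, in order to handle a single event that can occur in several ways. Blanchet et al. [5] obtain bounded relative error for one threshold by state-dependent twisting. Weighting by the reciprocal of a tail probability, which our optimal mixture imitates, goes back to Hesselbo and Stinchcombe [12]. Beh and Morio [4] reduce the unrestricted minimax problem for finitely many events to a concave program, and Barletta and Dytso [3] study the number of atoms needed for near-optimality in a channel capacity problem. The expansion of a narrow mixture used in §4 is familiar in statistics (Marriott [15]). To our knowledge, the limits in Theorems 3.1 and 4.1 and the $n^{1/4}$ threshold are new.

The paper proceeds as follows. In §2 we determine the unrestricted minimax value. We treat one twist per path in §3 and selection at every step in §4. We conclude in §5.

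## 2. The minimax relative variance.

### 2.1. Setting.

Under $P$, let $X_1,X_2,\dots$ be independent with a nonlattice distribution $F$ and mean $\mu$. Assume that their log-moment generating function $\Lambda$ is finite near the origin. Let $\mathcal H$ be the open interval of values of $\Lambda'$ on the interior of its domain. For $t\in\mathcal H$, define $\theta(t)$ by $\Lambda'(\theta(t))=t$ and set
$$F_t(dx)=e^{\theta(t)x-\Lambda(\theta(t))}F(dx).$$
This twist has mean $t$ and variance $\sigma(t)^2$. We write $P_t$ and $E_t$ when the increments are independent with distribution $F_t$. The rate function $\Lambda^*(t)=\theta(t)t-\Lambda(\theta(t))$ satisfies $\Lambda^{*\prime}=\theta$ and $\Lambda^{*\prime\prime}=1/\sigma^2$.

Throughout, $\mathcal A=[a_1,a_2]\subset\mathcal H$ is fixed, with $\mu<a_1<a_2$. Put
$$\mathcal A_n=[a_1-n^{-2/5},\,a_2+n^{-2/5}],\qquad \Delta=\int_{\mathcal A}\theta(a)\,da,\qquad \ell=\int_{\mathcal A}\frac{da}{\sigma(a)}.$$
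Let $Q$ be a law for $(X_1,\dots,X_n)$ that dominates $P$ on $\{S_n\ge na_1\}$, and let $L=dP/dQ$ there. Define
$$R_n(Q,a)=\frac{E_Q[L^2I(S_n\ge na)]}{P(S_n\ge na)^2},\qquad V_n(Q)=\sup_{a\in\mathcal A}R_n(Q,a).$$
As in [11], we call $R_n$ the relative variance. Error terms below are uniform in $a\in\mathcal A$ and in the sampler. We write $\phi$ for the standard normal density.

### 2.2. Local estimates.

We use Stone's [17] local limit theorem in the following triangular-array form.

**Lemma 2.1.** *Let $G_n$ have mean zero and uniformly bounded third absolute moments, and let $G_n$ converge weakly to a nonlattice law with variance $\sigma^2$. Let $W_n$ be a sum of $n$ independent variables with law $G_n$. If $x_n=o(\sqrt n)$ and $\eta_n\to\eta>0$, then*
$$\sqrt n\,E\big[e^{-\eta_n(W_n+x_n)}I(W_n+x_n\ge0)\big]\to\frac1{\eta\sigma\sqrt{2\pi}}.$$

**Proof.** The characteristic functions converge locally uniformly. On any bounded interval their moduli are therefore eventually at most $e^{-cu^2}$, by the moment bound near zero and the nonlattice assumption elsewhere. Let $h$ be continuous and integrable, with compactly supported Fourier transform. Fourier inversion gives
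$$\sqrt nE\,h(W_n+x_n)\to\frac{\int h}{\sigma\sqrt{2\pi}},\qquad \sup_x\sqrt n\,|E\,h(W_n+x)|=O(1).$$
Such functions determine vague convergence (Breiman [6, Chap. 10]). Hence $\sqrt nP(W_n+x_n\in\cdot)$ converges vaguely to Lebesgue measure divided by $\sigma\sqrt{2\pi}$, and it gives uniformly bounded mass to unit intervals. The claim follows. □

Put $U=S_n-na$ and $e_a=e^{-\theta(a)U}I(U\ge0)$. Applying the lemma along convergent sequences of thresholds gives the uniform Bahadur–Rao [2] estimates
$$E_a[e_a^j]\sim\frac1{j\theta(a)\sigma(a)\sqrt{2\pi n}},\qquad j=1,2. \tag{1}$$
Define a probability $\hat P_a$ by $\hat E_aY=E_a[e_a^2Y]/E_a[e_a^2]$. Then $\hat P_a(0\le U\le n^{1/4})\to1$, and $\hat E_ae^{\eta_nU}\to1$ whenever $\eta_n\to0$.

Because $dP/dP_a=e^{-n\Lambda^*(a)-\theta(a)U}$, we have $R_n(Q,a)=E_a[e_a^2\,dP_a/dQ]/(E_ae_a)^2$. By (1),
$$R_n(Q,a)=(1+o(1))\,\frac{\theta(a)\sigma(a)\sqrt{2\pi n}}2\;\hat E_a\Big[\frac{dP_a}{dQ}\Big]. \tag{2}$$

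The next lemma turns any test statistic into a lower bound.

**Lemma 2.2.** *If $Z\ge0$ is a function of the path with $E_QZ\le1$, then*
$$V_n(Q)\ge(1-o(1))\,\frac n2\int_{\mathcal A}\theta(a)\big(\hat E_a\sqrt Z\big)^2\,da,$$
*where the error does not depend on $Q$ or $Z$.*

**Proof.** By the Cauchy–Schwarz inequality, (1) and (2),
$$\big(\hat E_a\sqrt Z\big)^2\le\hat E_a\Big[\frac{dP_a}{dQ}\Big]\frac{E_Q[e_a^2Z]}{E_a[e_a^2]}\le(4+o(1))\,V_n(Q)\,E_Q[e_a^2Z].$$
Multiply by $n\theta(a)/2$ and integrate. It remains to bound $\int_{\mathcal A}2n\theta(a)e_a^2\,da$ on each path. This integral vanishes if $S_n<na_1$. Otherwise, with $b=\min(a_2,S_n/n)$, it is at most
$$\int_0^{n(b-a_1)}2\theta(b-u/n)\,e^{-2\theta(b-u/n)u}\,du\le1+o(1),$$
uniformly in $b$, by dominated convergence. □

### 2.3. Mixtures of twists are asymptotically minimax.

For a probability $G$ on $\mathcal H$, let $P_G=\int P_t\,G(dt)$. Let $\nu$ be the image of $G$ under
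$$s(t)=\sqrt n\int_{a_1}^t\frac{du}{\sigma(u)},$$
which measures distance in standard deviations of $S_n/n$.

**Lemma 2.3.** *For some $c>0$, uniformly in $G$ and $a\in\mathcal A$,*
$$\frac{\sqrt n\,\theta(a)\sigma(a)}{2R_n(P_G,a)}=(1+o(1))\,(\nu*\phi)(s(a))+O\big(e^{-cn^{1/5}}\big).$$

**Proof.** With $J(t,a)=\Lambda^*(a)-\Lambda^*(t)-\theta(t)(a-t)$,
$$\frac{dP_G}{dP_a}=\int\exp\big((\theta(t)-\theta(a))U-nJ(t,a)\big)\,G(dt).$$
Call $t$ near if $|t-a|\le n^{-2/5}$. For such $t$,
$$nJ(t,a)=\tfrac12(s(t)-s(a))^2+O(n^{-1/5}),\qquad |\theta(t)-\theta(a)|\le Cn^{-2/5}.$$
Let $D$ be the integral of $\phi(s(t)-s(a))$ with respect to $G$ over near $t$. It differs from $(\nu*\phi)(s(a))$ by $O(e^{-cn^{1/5}})$.

Keeping only near $t$ gives $dP_G/dP_a\ge(1-o(1))\sqrt{2\pi}\,De^{-Cn^{-2/5}U}$ on $\{U\ge0\}$. Substitution in (2) proves one inequality.

For the other, suppose $0\le U\le n^{1/4}$. The near part is then $(1+o(1))\sqrt{2\pi}D$. The exponent is concave in $\theta(t)$ and is maximal at $t=S_n/n$, which is near. For all other $t$, the exponent is thus bounded by its values at $t=a\pm n^{-2/5}$, which are at most $-cn^{1/5}$. Restricting the expectation in (2) to this event completes the proof. □

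**Theorem 2.1.** *Over all changes of measure, $\inf_QV_n(Q)\sim n\Delta/2$. This value is attained asymptotically by the mixture of twists whose mixing density is proportional to $\theta$ on $\mathcal A_n$.*

**Proof.** Take $Z=1$ in Lemma 2.2 for the lower bound. If $G$ has the stated density $g$, then $(\nu*\phi)(s(a))\sim g(a)\sigma(a)/\sqrt n$ uniformly on $\mathcal A$. Lemma 2.3 gives $R_n(P_G,a)\sim n\theta(a)/(2g(a))\sim n\Delta/2$. □

**Remark 2.1 (Choice of density).** For a fixed positive continuous density $g$ on $\mathcal A$, the same calculation gives $R_n/n\to\theta(a)/(2g(a))$ at interior points. This amends the constant in [11, Theorem 4.1] and the resulting recommendation $g\propto\theta\sigma^2$. The extra factor $\sigma^2$ enters there through a Laplace approximation in which the curvature should be $1/\sigma^2$.

### 2.4. An allocation problem.

Both of our limits involve distributing a budget of twists over $\mathcal A$. Let $w(a,\rho)$ be continuous, and convex and strictly decreasing in $\rho>0$. Suppose that $w\to\infty$ as $\rho\to0$ and $w\to1$ as $\rho\to\infty$, uniformly in $a$. Define
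$$\Phi_w(\kappa)=\frac12\inf\Big\{\int_{\mathcal A}\theta(a)\,w(a,\rho(a))\,da:\ \rho>0,\ \int_{\mathcal A}\frac{\rho(a)}{\sigma(a)}\,da\le\kappa\Big\}. \tag{3}$$
This function is finite and convex on $(0,\infty)$, hence continuous.

A feasible $\rho$ is at most $2\kappa/\ell$ on a set of $da/\sigma$-measure at least $\ell/2$, so $\Phi_w(\kappa)>\Delta/2$. A constant $\rho$ shows that $\Phi_w(\kappa)\to\Delta/2$ as $\kappa\to\infty$.

Finally, the infimum is approached by positive step functions that satisfy the constraint strictly. To see this, reduce $\kappa$ slightly, truncate a nearly optimal $\rho$ to $[\eta,1/\eta]$ for small $\eta$, and approximate it in $L^1$.

## 3. One twist per path.

Let $M_n(k)$ be the infimum of $V_n(\sum_{i\le k}p_iP_{t_i})$ over all weights $p_i$ and all $t_i\in\mathcal H$. By Lemma 2.3, we must keep a sum of Gaussian densities above a prescribed level using as little mass as possible.

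### 3.1. Sums of Gaussian densities.

Place mass $1/\rho$ at each point of $\rho^{-1}\mathbb Z$, and put $q=e^{-2\pi^2\rho^2}$. By Poisson summation and Jacobi's triple product, the convolution of this measure with $\phi$ is
$$\prod_{j\ge1}(1-q^{2j})\big(1+2q^{2j-1}\cos(2\pi\rho x)+q^{4j-2}\big).$$
Its minimum is $1/\psi(\rho)$, where
$$\frac1{\psi(\rho)}=\sum_{j\in\mathbb Z}(-1)^je^{-2\pi^2\rho^2j^2}=\prod_{j\ge1}(1-q^{2j})(1-q^{2j-1})^2.$$
The function $-\log(1-e^{-x^2})$ is decreasing and convex for $x>0$. Thus $\psi$ is convex and decreases from $\infty$ to $1$.

**Lemma 3.1.** *Let $\nu$ be a positive measure of period $T$ consisting of at most $N$ atoms per period. If $\nu*\phi\ge c$ everywhere, then the mass of $\nu$ in one period is at least $cT\psi(N/T)$.*

Faulhuber and Steinerberger [10] prove this for equal weights and large $N$. We need arbitrary weights and all $N$, and we adapt a translation argument from the theory of optimal quadrature (see Zhensykbaev [18]).

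We use Sturm's zero-counting property of the heat equation (Mairhuber et al. [14], Angenent [1]). If a nonzero signed measure on a circle has at most $2r$ sign changes, then its convolution with $\phi$ has at most $2r$ zeros, counted with multiplicity.

**Proof of Lemma 3.1.** Work on the circle of length $T$. Among measures of mass $T$ with at most $N$ atoms, choose by compactness a measure $\nu$ that maximizes the minimum $m$ of $f=\nu*\phi$. We must show that $m\le1/\psi(N/T)$. Let $t_1,\dots,t_r$ be its distinct atoms. The function $f$ is analytic, nonconstant and of mean one. Hence $0<m<1$, and $f$ has finitely many minimum points.

No perturbation of the atoms and weights that preserves the mass can raise $f$ to first order at all these points. By the theorem of the alternative, there is a positive measure $\nu'$ of mass $T$ on the minimum points such that $h=\nu'*\phi$ has a common value and zero derivative at every $t_i$. That value is $m$, because $\int h\,d\nu=\int f\,d\nu'$.

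Apply the zero count to $\nu-m\,dx$ and to $\nu'-m\,dx$. The first shows that $f$ has at most $r$ minimum points. The second shows that $\nu'$ has at least $r$ atoms. So $\nu'$ has exactly $r$ atoms $x_1,\dots,x_r$, and the double zeros $t_i$ exhaust the zeros of $h-m$. Since $h$ has mean one, $h\ge m$. The roles of $\nu$ and $\nu'$ are now symmetric: the atoms of each are exactly the minimum points of the other's convolution.

If $r=1$, then $m=1/\psi(1/T)$ and we are done. Otherwise let $\tau$ be the smallest gap between consecutive points in either of the two sets. By symmetry, assume that it occurs among the $t_i$.

For $0<\tau'<\tau$, the function $f(x)-f(x+\tau')$ is negative at every $x_i$ and positive at every $x_i-\tau'$. These points alternate, so it has at least $2r$ zeros. Letting $\tau'\uparrow\tau$ and using Rolle's theorem, we find that $f(x)-f(x+\tau)$ has at least $2r$ zeros with multiplicity.

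However, the difference between $\nu$ and its translate has at most $2r-1$ atoms, and hence at most $2r-2$ sign changes. It must therefore vanish. Thus $\nu$ has equally spaced atoms of equal weight, and $m=1/\psi(r/T)\le1/\psi(N/T)$. □

### 3.2. The critical number of components.

Let $\Phi_1$ be the function (3) with $w(a,\rho)=\psi(\rho)$.

**Theorem 3.1.** *If $k/\sqrt n\to\kappa\in(0,\infty)$, then $M_n(k)/n\to\Phi_1(\kappa)$. Consequently, $M_n(k)\sim n\Delta/2$ if and only if $k/\sqrt n\to\infty$.*

**Proof.** Fix $\epsilon>0$. Partition $\mathcal A$ into finitely many intervals $I_j$ on which $\theta\sigma$ varies by a factor of at most $1+\epsilon$. Let $T_j=\sqrt n\int_{I_j}da/\sigma$, and let $c_j$ be the infimum of $\theta\sigma$ on $I_j$.

For the lower bound, consider a mixture with $V=V_n(P_G)=O(n)$. By Lemma 2.3,
$$\nu*\phi\ge(1-o(1))\,c_j\sqrt n/(2V)\quad\text{on }s(I_j).$$
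Let $\nu_j$ consist of the $N_j$ atoms in $s(I_j)$. At points at least $\log n$ from the ends of this interval, the other atoms contribute at most $\phi(\log n)=o(n^{-1/2})$. The same lower bound therefore holds there for $\nu_j*\phi$.

Periodize $\nu_j$ with period $T_j-2\log n$. The bound now holds everywhere, and Lemma 3.1 shows that $\nu_j$ has mass at least
$$(1-o(1))\frac{c_j\sqrt n}{2V}\,T_j\,\psi(\rho_j),\qquad \rho_j=\frac{N_j}{T_j-2\log n}.$$
These masses sum to at most one. With $\rho=\rho_j$ on $I_j$, we obtain
$$V\ge\frac{1-o(1)}{1+\epsilon}\,\frac n2\int_{\mathcal A}\theta\,\psi(\rho)\,da,\qquad\int_{\mathcal A}\frac\rho\sigma\,da\le\kappa+o(1).$$
Continuity of $\Phi_1$ gives the lower bound.

For the upper bound, take a nearly optimal step function $\rho$ with $\int\rho/\sigma<\kappa$, and refine the partition so that $\rho=\rho_j$ on $I_j$. Place atoms with spacing $1/\rho_j$ across $s(I_j)$ and for a distance $\log n$ beyond each end. This uses fewer than $k$ atoms for large $n$. Give each of them weight $c_j\psi(\rho_j)/(K\rho_j)$, where the normalizing constant satisfies
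$$K\le(1+o(1))\sqrt n\int_{\mathcal A}\theta\,\psi(\rho)\,da.$$
Then $\nu*\phi\ge(1-o(1))c_j/K$ on $s(I_j)$. Lemma 2.3 gives $V_n\le(1+\epsilon+o(1))\sqrt nK/2$, as required.

The last assertion follows from monotonicity in $k$, Theorem 2.1 and §2.4. □

## 4. A fresh twist at every step.

### 4.1. The minimax objective.

Let $\mathcal D\subset\mathcal H$ be finite. We say that $Q$ *uses* $\mathcal D$ if, for every $j$, the conditional law of $X_j$ given $X_1,\dots,X_{j-1}$ is a convex combination of the $F_t$, $t\in\mathcal D$. The weights may be arbitrary functions of $j$ and the past.

This covers every procedure that selects a twist from $\mathcal D$ at each step and then draws the increment from it. The selection may involve hidden variables, since averaging over them changes only the weights. In particular, the mixtures of §3 are included. Let $N_n(k)$ be the infimum of $V_n(Q)$ over all $Q$ that use some set of at most $k$ points.

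Let $\xi=(x-a)/\sigma(a)$, and let $m_3(a)$ and $m_4(a)$ be the third and fourth moments of $\xi$ under $F_a$. Define
$$H_a(x)=\xi^2-m_3(a)\xi-1,\qquad \gamma(a)^2=E_aH_a^2=m_4(a)-m_3(a)^2-1.$$
The polynomial $H_a$ is orthogonal to $1$ and $\xi$ under $F_a$. Pearson's inequality is the statement $\gamma^2\ge0$. Equality holds only for two-point laws, so $\gamma>0$ here. Put
$$\Gamma=\int_{\mathcal A}\frac{\sqrt{\gamma(a)}}{\sigma(a)}\,da,\qquad\Psi(z)=\int_0^1\exp\big(z^2u^2(1-u)^2/4\big)\,du,$$
and let $\Phi_2$ be the function (3) with $w(a,\rho)=\Psi(\gamma(a)/\rho^2)$.

**Theorem 4.1.**

(i) *If $k\to\infty$ and $k=o(n^{1/4})$, then*
$$\log\frac{N_n(k)}n\sim\frac{\Gamma^4}{64}\,\frac n{k^4}.$$

(ii) *If $k/n^{1/4}\to\kappa\in(0,\infty)$, then $N_n(k)/n\to\Phi_2(\kappa)$.*

(iii) *$N_n(k)\sim n\Delta/2$ if and only if $k/n^{1/4}\to\infty$.*

We prove this in §4.3, after solving the problem for a given set of twists.

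### 4.2. The best use of a given set of twists.

Let $\delta=\delta_n\to0$ with $n\delta^4\ge1$. Suppose that every $a\in\mathcal A_n$ lies between consecutive points $t_-(a)\le a\le t_+(a)$ of $\mathcal D=\mathcal D_n$ that are at most $\delta$ apart. Define
$$v(a)=\frac{(a-t_-(a))(t_+(a)-a)}{\sigma(a)^2},\qquad\chi(a)=\frac{\gamma(a)^2v(a)^2}4.$$
The numerator of $v$ is at most $\delta^2$ and has Lipschitz constant at most $\delta$. Hence
$$v(b)-v(a)=O(\delta|b-a|),\qquad\chi(b)-\chi(a)=O(\delta^3|b-a|). \tag{4}$$

**Proposition 4.1.** *With the infimum taken over all $Q$ that use $\mathcal D$,*
$$e^{-o(n\delta^4)}\,\frac n2\int_{\mathcal A}\theta\,e^{n\chi}\,da\ \le\ \inf_QV_n(Q)\ \le\ e^{o(n\delta^4)}\,\frac n2\int_{\mathcal A_n}\theta\,e^{n\chi}\,da.$$

Some notation shortens the proof. A function of $x$ is $\mathcal O(\delta^j)$ if, for every $\eta>0$, its absolute value is at most $C_\eta\delta^je^{\eta|x|}$ for all large $n$. These bounds multiply in the usual way. They give expectations of order $\delta^j$ under $F_t$, uniformly for $t$ in compact subsets of $\mathcal H$. Note also that $n^{-1/2}\le\delta^2$, and that a factor $1+o(1)$ can be absorbed in $e^{o(n\delta^4)}$.

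**Lemma 4.1.** *Let $f\ge0$ satisfy $f=1+\mathcal O(\delta^2)$ and $E_a[f(X)(X-a)]=O(\delta^3)$. Let $n'\sim n$, $x=o(\sqrt n)$ and $W=x+S_{n'}-n'a$. Then*
$$E_a\Big[e^{-2\theta(a)W}I(W\ge0)\prod_{j\le n'}f(X_j)\Big]=E_a[e_a^2]\,(E_af)^{n'}e^{o(n\delta^4)}.$$

**Proof.** The function $\lambda\mapsto\log E_a[f(X)e^{\lambda(X-a)}]$ has derivative $O(\delta^3)$ at zero. Its second derivative lies between two positive constants on a fixed neighborhood of zero. It is therefore minimized at some $\lambda=O(\delta^3)$, with minimum $\log E_af+O(\delta^6)$.

The law proportional to $f(y)e^{\lambda(y-a)}F_a(dy)$ has mean $a$. Changing to this law shows that the left side equals
$$(E_af)^{n'}e^{O(n\delta^6)+\lambda x}\,\tilde E\big[e^{-(2\theta(a)+\lambda)W}I(W\ge0)\big].$$
Along any convergent sequence of thresholds, the new laws converge to a twist of $F$ and have bounded third moments. By Lemma 2.1, the last expectation is asymptotic to $E_a[e_a^2]$. Finally, $\lambda x=o(\delta^3\sqrt n)=o(n\delta^4)$. □

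**Proof of Proposition 4.1.** *Upper bound.* For $b\in\mathcal A_n$, let $G_b$ be the convex combination of $F_{t_-(b)}$ and $F_{t_+(b)}$ with mean $b$. Draw $b$ from the density $g$ proportional to $\theta e^{n\chi}$ on $\mathcal A_n$, and then draw the increments independently from $G_b$. The resulting law $Q$ uses $\mathcal D$.

Fix $a\in\mathcal A$. For $z=(t-a)/\sigma(a)=O(\delta)$, Taylor expansion in $t$ gives
$$\frac{dF_t}{dF_a}=1+z\xi+\frac{z^2}2H_a+\mathcal O(\delta^3).$$
Let $\beta$ be a bounded, symmetric probability density with compact support. For $u$ in its support, put $b=a+\sigma(a)u/\sqrt n$ and write $dG_b/dF_a=1+h_u$. Averaging the expansion over $t_\pm(b)$ and using (4), we get
$$h_u=\frac{u\xi}{\sqrt n}+\frac{v(a)}2H_a+\mathcal O(\delta^3),\qquad E_ah_u=0. \tag{5}$$
In particular, $h_u=\mathcal O(\delta^2)$. Also $|\log(1+h_u(x))|\le C\delta(1+|x|)$, which controls the Taylor remainders below.

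Define $f=\exp(-\int\beta(u)\log(1+h_u)\,du)$. We have
$$\frac{dQ}{dP_a}=\int g(b)\prod_{j\le n}\frac{dG_b}{dF_a}(X_j)\,db.$$
Apply Jensen's inequality with respect to $\beta$, as in the analysis of Bayes mixtures (Clarke and Barron [8]). Since $\log g(b)=\log g(a)+o(n\delta^4)$ by (4), this gives
$$\frac{dP_a}{dQ}\le\frac{\sqrt n}{\sigma(a)g(a)}\exp\Big(\int\beta\log\beta+o(n\delta^4)\Big)\prod_{j\le n}f(X_j). \tag{6}$$

Let $\bar h=\int\beta(u)h_u\,du=v(a)H_a/2+\mathcal O(\delta^3)$. Then
$$f=1-\bar h+\tfrac12\bar h^2+\tfrac12\int\beta(u)h_u^2\,du+\mathcal O(\delta^6).$$
By (5) and the orthogonality of $\xi$ and $H_a$,
$$E_af=1+\chi(a)+\frac1{2n}\int u^2\beta(u)\,du+O(\delta^5),\qquad E_a[f(X)(X-a)]=O(\delta^3).$$
Combining (2), (6) and Lemma 4.1 yields
$$R_n(Q,a)\le\frac{n\theta(a)e^{n\chi(a)}}{2g(a)}\exp\Big(\int\beta\log\frac\beta\phi+o(n\delta^4)\Big).$$
The first factor equals $(n/2)\int_{\mathcal A_n}\theta e^{n\chi}$. Taking $\beta$ to be a truncated normal density makes $\int\beta\log(\beta/\phi)$ arbitrarily small. This proves the upper bound.

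*Lower bound.* We construct a statistic $Z$ with $E_QZ\le1$ for every $Q$ that uses $\mathcal D$.

Fix $b\in\mathcal A_n$, write $t_\pm=t_\pm(b)$, and let $c(t)=E_tH_b$. Orthogonality gives $c(b)=c'(b)=0$. Differentiating $E_tX^2=t^2+\sigma(t)^2$ twice gives $2+(m_4(t)-3)-m_3(t)^2=\gamma(t)^2$. Therefore
$$c''(t)=\gamma(t)^2/\sigma(b)^2>0\quad\text{throughout }\mathcal H.$$
Let $l$ be the affine function that agrees with $c$ at $t_\pm$, and put $B=l-H_b$. Then $l=\mathcal O(\delta)$ and $E_tB=l(t)-c(t)$. By convexity, $E_tB\le0$ outside $(t_-,t_+)$ and $E_bB\ge0$. Define
$$y_b(x)=\frac{(1+v(b)B(x))_+}{1+\delta^5}.$$
We claim that, for large $n$,
$$E_ty_b\le1\quad\text{for all }t\in\mathcal D. \tag{7}$$

This is clear if $v(b)=0$, so assume $v(b)>0$ and let $r(t)=E_t(1+v(b)B)_+$. Fix a compact interval $\mathcal A'\subset\mathcal H$ containing $\mathcal A$ in its interior. Since $0\le(1+w)_+-(1+w)\le|w|^3$,
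$$r(t)=1+v(b)E_tB+O(v(b)^3)\quad\text{on }\mathcal A'.$$
As $v(b)^3=O(\delta^6)$, this proves (7) for $t\in\mathcal D\cap\mathcal A'$.

At either endpoint $t'$ of $\mathcal A'$, $E_{t'}B$ is below a negative constant, so $r(t')<1\le r(b)$. Now $B$ is a concave parabola, so $(1+v(b)B)_+$ is bounded and its upper level sets are intervals. By the variation-diminishing property of the kernel $e^{\theta x}$ (Karlin [13, Chap. 1]), the upper level sets of $r$ are also intervals. Hence $r<1$ outside $\mathcal A'$, and (7) follows.

We use the start of the path to choose $b$. Let $n_0=\lceil n^{9/10}\rceil$ and $b=S_{n_0}/n_0$. Set
$$Z=\prod_{j=n_0+1}^ny_b(X_j)\quad\text{if }b\in\mathcal A_n,$$
and $Z=0$ otherwise. By (7) and successive conditioning, $E_QZ\le1$ whenever $Q$ uses $\mathcal D$.

Fix $a\in\mathcal A$. With $P_a$-probability tending to one, $|S_{n_0}-n_0a|\le\sqrt{n_0}\log n$. On this event,
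$$b\in\mathcal A_n,\qquad|b-a|=o(\delta),\qquad S_{n_0}-n_0a=o(\sqrt n).$$
Condition on such an initial segment. We have $B=-H_a+\mathcal O(\delta)$. The remainder formula for linear interpolation, together with (4), gives
$$E_aB=\tfrac12\gamma(a)^2v(a)+o(\delta^2),\qquad v(b)=v(a)+o(\delta^2).$$
For all real $w$, $\sqrt{(1+w)_+}=1+w/2-w^2/8+O(|w|^3)$. Thus $f=\sqrt{y_b}$ satisfies $f=1+\mathcal O(\delta^2)$ and $E_a[f(X)(X-a)]=O(\delta^3)$, and
$$E_af=1+\tfrac14\gamma(a)^2v(a)^2-\tfrac18\gamma(a)^2v(a)^2+o(\delta^4)=1+\tfrac12\chi(a)+o(\delta^4).$$
Apply Lemma 4.1 to the last $n-n_0$ increments, and average over the initial segments. This gives
$$\hat E_a\sqrt Z\ge\exp\big(n\chi(a)/2-o(n\delta^4)\big).$$
Lemma 2.2 completes the proof. □

### 4.3. Optimal placement of the twists.

**Proof of Theorem 4.1.** In parts (i) and (ii), $k=O(n^{1/4})$. For the lower bounds, fix a small $\epsilon>0$. To any given $k$ twists, add $\lceil\epsilon k\rceil$ equally spaced points of $\mathcal A$ and the endpoints of $\mathcal A$ and $\mathcal A_n$. This can only lower the infimum in Proposition 4.1. The proposition now applies with $\delta=C_\epsilon/k$, and the points divide $\mathcal A$ into at most $(1+2\epsilon)k$ cells for large $n$.

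(i) Measure length by $\sqrt\gamma\,da/\sigma$, so that $\mathcal A$ has length $\Gamma$. At relative position $u\in[0,1]$ in a cell of length $d$,
$$\chi=(1+o(1))\,d^4u^2(1-u)^2/4.$$
The last expression is largest at $u=1/2$, where it is asymptotic to $d^4/64$.

Cells shorter than $(1-\epsilon)\Gamma/((1+2\epsilon)k)$ have total length at most $(1-\epsilon)\Gamma$. On the parts of the remaining cells where $|u-1/2|\le\epsilon$, we have $\chi\ge(1-O(\epsilon))\Gamma^4/(64k^4)$. These parts have total length bounded below by a positive constant depending on $\epsilon$. Since $n/k^4\to\infty$, Proposition 4.1 gives the lower bound. For the upper bound, divide $\mathcal A_n$ into $k-1$ cells of equal length.

(ii) For $a$ in a cell $I$, put $\rho(a)=n^{-1/4}\sigma(a)/|I|$, where $|I|$ is ordinary length. Then
$$n\chi(a)=\frac{\gamma(a)^2u^2(1-u)^2}{4\rho(a)^4},$$
and $n^{1/4}\int_{\mathcal A}\rho/\sigma$ is the number of cells. The function $\rho$ is bounded below, and $\theta$, $\sigma$ and $\gamma$ vary by $o(1)$ on each cell. Therefore
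$$\int_{\mathcal A}\theta e^{n\chi}\,da=\int_{\mathcal A}\theta\,\Psi(\gamma/\rho^2)\,da+o(1). \tag{8}$$
Because $n\delta^4$ is bounded, Proposition 4.1 gives $\liminf N_n(k)/n\ge\Phi_2((1+3\epsilon)\kappa)$. Let $\epsilon\downarrow0$.

Conversely, take a nearly optimal step function $\rho$ with $\int\rho/\sigma<\kappa$, extended constantly beyond the ends of $\mathcal A$. Cover $\mathcal A_n$ by twists with local spacing $n^{-1/4}\sigma/\rho$. This uses fewer than $k$ points for large $n$. The cells containing jumps of $\rho$, and the set $\mathcal A_n\setminus\mathcal A$, contribute $o(1)$ to the integral. So (8) and Proposition 4.1 give the matching upper bound.

(iii) This follows from (ii), monotonicity in $k$, Theorem 2.1 and §2.4. □

**Remark 4.1 (Exponential and polynomial growth).** Applying (i) to sequences $k$ that increase sufficiently slowly shows that
$$\lim_{k\to\infty}k^4\limsup_{n\to\infty}\frac1n\log N_n(k)=\frac{\Gamma^4}{64},$$
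and the same holds with $\liminf$ in $n$. The corresponding rate with one twist per path has order $k^{-2}$ [11, Proposition 3.3].

If $k\sim c(n/\log n)^{1/4}$, then (i) gives $N_n(k)=n^{1+\Gamma^4/(64c^4)+o(1)}$. Polynomial relative variance is therefore possible exactly when $k$ is at least of order $(n/\log n)^{1/4}$.

### 4.4. Examples.

Taking $\rho$ constant in $\Phi_1$, and $\rho$ proportional to $\sqrt\gamma$ in $\Phi_2$, gives
$$\Phi_1(\kappa)\le\frac\Delta2\,\psi(\kappa/\ell),\qquad\Phi_2(\kappa)\le\frac\Delta2\,\Psi(\Gamma^2/\kappa^2).$$
Here $\psi(1/2)<1.015$ and $\Psi(1)<1.009$. In the limit, $\ell\sqrt n/2$ twists selected once per path come within 1.5% of the minimax variance, and $\Gamma n^{1/4}$ twists selected at every step come within 1%.

**Example 4.1.** For standard normal increments, $\sigma=1$ and $\gamma^2=2$. Thus $\ell=a_2-a_1$ and $\Gamma=2^{1/4}\ell$. The rate in Remark 4.1 is asymptotic to $(a_2-a_1)^4/(32k^4)$.

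**Example 4.2.** For gamma increments with shape $\alpha$, we have $\sigma(a)=a/\sqrt\alpha$ and $\gamma^2=2+2/\alpha$. Thus $\ell=\sqrt\alpha\log(a_2/a_1)$ and $\Gamma=(2+2/\alpha)^{1/4}\ell$. In Theorem 4.1(i), twists whose means form a geometric progression are asymptotically optimal.

**Example 4.3.** Bernoulli increments are lattice and lie outside our assumptions, but they show why $\gamma$ appears. Here $\gamma=0$, and every twist between two others is a convex combination of them. Two twists selected at every step therefore reproduce any mixture of twists on $\mathcal A_n$ exactly.

## 5. Concluding remarks.

For light-tailed nonlattice increments and a compact interval of thresholds, mixtures of exponential twists attain the minimax relative variance over all changes of measure to first order. The critical number of twists is $\sqrt n$ when one is selected per path and $n^{1/4}$ when they are selected at every step. In the first case, a path drawn between two twists has the wrong mean, an error of first order in their spacing. In the second, the mean can be matched, and the remaining error in the variance is of second order.

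Our results count twisted distributions, and each draw must be used as an increment. They do not cover rejection steps or components that are not twists. They also do not measure the cost of evaluating the likelihood ratio. For the sampler in §4, this ratio involves a one-dimensional integral of a product of $n$ factors, so it is more expensive than the ratio in §3. Lattice and vector-valued increments remain to be treated.
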